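# Detecting Sparse Random Communities from Their Loyal Followers: Easy, NP-Hard and Impossible Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah and Zaman showed that communities can be found, whatever the edges between them, if each is a clique containing a *loyal follower*, a member with no outside neighbors. They asked how far the clique requirement can be relaxed. We answer this for $k$ random communities of equal size $m$ and internal degree $d$, where the parameters are known and $k$ and $d$ grow polynomially in $m$. Each community has $r$ hidden followers, and an adversary who sees the random edges adds any edges it likes among the other nodes. A community is detected if we report a nearly pure set about as large as the neighborhood of its followers, which is the most the model allows.

The problem is governed by the number $h$ of neighbors that a typical member shares with the followers. Up to logarithmic factors there are three phases. For $h\ll1$, no algorithm detects a positive fraction of the communities. For $h\gg\sqrt d$, almost all are detected in polynomial time. In between, exhaustive search detects almost all, but no efficient algorithm detects more than a $1-1/e$ fraction unless NP = RP. Thus this model has a statistical-computational gap of polynomial width under a worst-case assumption. With one follower and density $m^{-\alpha}$, the best efficiently detectable fraction is $1$ for $\alpha<1/3$, exactly $1-1/e$ for $1/3<\alpha<1/2$ (if NP ≠ RP), and $0$ for $1/2<\alpha<1$.

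## 1 Introduction

A community can be described by how well it is cut off from the rest of a network, or by what it looks like inside. Shah and Zaman [1] argued for the second description, because it survives any number of inter-community edges. They proved that cliques with loyal followers can always be recovered, and asked what can be guaranteed when the internal density is lowered to $1-\epsilon$. Large communities are usually far from complete, so one would like to know the answer even when the density tends to zero. We find that internal structure remains informative at polynomially small densities, and that efficient algorithms lose the ability to use it fully well before the information disappears.

### 1.1 Prior work

A later version of [1] treats overlapping cliques and introduces a degree-ordered algorithm [2]. Its theorems assume that no internal edge is missing. Mishra, Schreiber, Stanton and Tarjan [3] find clusters from *champions*, which are members with few outside neighbors. They need density above $1/2$ and a bound on the number of neighbors an outsider has in a cluster. Arora, Ge, Sachdeva and Schoenebeck [4] allow adversarial edges and some sparse communities, but they too require outsiders to be less connected to a community than its members are.

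The closest model is that of Louis and Venkat [5], in which arbitrary edges join the boundary nodes of two communities. They obtain exact recovery with less randomness than we assume, but the boundary nodes must be a minority. Work on block models with corrupted nodes [6, 7] allows deletions as well as additions, again at a small fraction of the nodes. Here the adversary only adds edges, but it may do so at all but one node of each community.

Computational lower bounds for community detection usually rest on average-case conjectures such as planted clique [8, 9], or apply to restricted classes of algorithms. For planted clique, Steinhardt [10] raised the possibility that requiring robustness removes the statistical-computational gap altogether. NP-hardness is known in several semirandom models [11, 12, 13]. Those results hide a small hard instance in the graph, and they concern finding a complete solution of an optimization problem. Our lower bound concerns approximate recovery of the planted communities themselves, in a range where such recovery is statistically possible.

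We use several known tools: spreading metrics [14], low-diameter partitions [15], Feige's coverage gadget [16], and the theta function of Lovász and Schrijver [18, 19], which was applied to planted clique covers in [20]. Rejection sampling is also common in average-case reductions [9].

### 1.2 Our contributions

There are two main contributions, both for the equal-size model of Section 2.

The first is a polynomial-time algorithm for sparse communities under arbitrary added edges. It recovers almost all community labels whenever the model permits this, even if the followers are a vanishing fraction of the nodes. With fewer followers it finds a nearly pure set of the largest possible size in almost every community, as long as $h\gg\sqrt d\log^{3/2}n$, where $n=km$.

The second is a proof that this threshold is optimal up to logarithmic factors unless NP = RP, although the statistical threshold is near $h=1$. Between the two thresholds, an efficient algorithm cannot even choose $k$ nodes that meet appreciably more communities than $k$ random nodes do. We know of no earlier community detection model in which both ends of a polynomial gap have been located under this assumption alone.

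The main new step is a planting lemma. It shows that a network encoding a hard instance can be sampled without knowing which nodes are the followers, with the same distribution, up to a vanishing error, as a network produced by a legal adversary.

For communities of different sizes and densities, we also give two parameter-free guarantees under explicit density conditions.

## 2 Community structure

### 2.1 Community structure

**Definition 1 (Sparse Community Structure).** *A set $V$ of $n=km$ nodes is divided into hidden communities $C_1,\dots,C_k$ of size $m$. Each contains a hidden set of $r\ge1$ loyal followers. The other nodes are called leaders. After these choices, the network $G$ is formed as follows.*

*Property 1: Random Connectedness. Each pair of nodes in the same community is joined independently with probability $p$. Call the result $G_0$.*

*Property 2: Loyal Followers. An adversary who sees $G_0$ and the hidden sets adds any edges between leaders. No edge is added at a follower.*

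For $p=r=1$ this is the definition of [1] with equal sizes. Put
$$d=pm,\qquad \theta=1-(1-p)^r,\qquad h=\theta d .$$
The followers of a community are adjacent to about $\theta m$ of its nodes, which we call its *core*. A typical member has about $h$ neighbors in the core.

Except in Theorem 3, we make the following standing assumptions. The numbers $k$, $r$ and the rational $p$ are functions of $m$, computable in time polynomial in $m$, and known to the algorithm. For some constant $c_0>0$,
$$m^{c_0}\le k\le m^{1/c_0},\qquad d\ge m^{c_0}. \tag{1}$$
Limits are taken as $m\to\infty$, logarithms are natural, and algorithms may be randomized. We write $N(A)$ and $N_0(A)$ for the sets of nodes with a neighbor in $A$, in $G$ and $G_0$ respectively.

### 2.2 What can be detected

No method can find more than a core's worth of a community. Suppose that $\theta$ is bounded away from $1$, the hidden sets are uniformly random, and the adversary joins all pairs of leaders. Even given the labels of the followers and the cores, the other $\Omega(n)$ nodes are spread uniformly over the remaining places. By the hypergeometric tail bound, with high probability each of $k$ reported sets $S$ with $|S|\ge\theta m/2$ satisfies
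$$|S\cap C_i|\le(1+o(1))\theta m+o(|S|)\quad\text{for all }i. \tag{2}$$
This motivates the following goal.

**Definition 2 (Detection).** *A set $S$ $\delta$-detects a community $C$ if*
$$|S\cap C|\ge(1-\delta)\max(|S|,\theta m).$$
*A fraction $\phi$ is achievable if, for every fixed $\delta\in(0,1/2)$, some algorithm reports at most $k$ sets that $\delta$-detect at least $(\phi-o(1))k$ communities in expectation, uniformly over hidden sets and adversaries.*

### 2.3 Loyal followers and neighborhood size

Let $\tau=6\sqrt{d\log n}$, which is $o(d)$. Call a node a *candidate* if its degree is at most $d+\tau$, and let $L$ be the set of candidates. With high probability, every follower is a candidate and no candidate has more than $2\tau$ added edges. So a leader can hide roughly $\sqrt d$ added edges and still pass for a follower. Imitating membership in another community takes about $h$ edges. The computational threshold is where these two numbers meet.

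A set of $a$ candidates from one community has about
$$g(a)=m\bigl(1-(1-p)^a\bigr)$$
neighbors. The number per node, $\psi(a)=g(a)/a$, decreases with $a$ because the neighborhoods overlap. Our algorithm uses this decrease.

Fix $\delta$. Let $\rho$ be the smaller of $r$ and the least positive integer $a$ with $(1-p)^a\le\delta/2$. Thus $\rho$ followers already reach almost all of a core. Put
$$\eta=\delta^2/100,\qquad \lambda=\delta^2pd/8,\qquad \kappa=\psi(\rho)-\eta\lambda\rho .$$

## 3 Sparse leader-follower algorithm

The algorithm has two stages. It first chooses about $\rho$ candidates from each community to stand in for the followers. It then sorts them into communities.

### 3.1 Loyal follower detection

Some communities may contain far more candidates than others. To even out these numbers, call a set $W\subseteq L$ *spread* if $|N(A)|\ge\kappa|A|$ for every $A\subseteq W$. This is a fractional Hall condition, so one maximum flow computation tests it.

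**Summary of follower detection step**

1. Compute $L$ and set $W=\emptyset$.
2. For each $v\in L$ in turn, add $v$ to $W$ if $W\cup\{v\}$ is spread.

### 3.2 Community assignment

Form the bipartite graph between $W$ and a copy of $V$ given by the edges of $G$. We cut it into clusters that each contain at most about $\rho$ nodes of $W$.

We use the following result of Bartal [15]. Given a pseudometric $x$ on at most $2n$ points, one can sample in polynomial time a partition into clusters of diameter at most $\eta$ that separates each pair $u,v$ with probability $O(x_{uv}\log n/\eta)$.

**Summary of community assignment step**

1. By linear programming, find a $[0,1]$-valued pseudometric $x$ on the nodes of the bipartite graph that minimizes the total length of its edges, subject to
$$\sum_{v\in W}(1-x_{uv})\le(1+2\eta)\rho\qquad\text{for all }u\in W.$$
2. Sample a partition as above, and restrict its clusters to $W$.
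3. Report $N(A)$ for the $k$ largest clusters $A$, or for all clusters if there are fewer.

### 3.3 Main results

**Theorem 1.** *In the model of Definition 1, under the standing assumptions, the following hold.*

*(a) If $h/(\sqrt d\log^{3/2}n)\to\infty$, the algorithm above achieves the fraction $1$ in polynomial time.*

*(b) If $h/\log n\to\infty$, exhaustive search achieves the fraction $1$.*

*(c) If $h\log n/\sqrt d\to0$ and NP ≠ RP, no fraction above $1-1/e$ is achievable in polynomial time. In fact, for any constants $c,\zeta>0$, no polynomial-time algorithm outputs at most $ck$ nodes that meet at least $(1-e^{-c}+\zeta)k$ communities in expectation for all large $m$, all hidden sets and all adversaries.*

*(d) If $h\to0$, no positive fraction is achievable by any algorithm.*

The bound $1-e^{-c}$ in (c) is attained by choosing nodes at random. When members of a community have common neighbors, $1-1/e$ is also attained for the more demanding task of Definition 2.

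**Theorem 2.** *Under the same standing assumptions, if $p^2m\ge24\log n$, the fraction $1-1/e$ is achievable in polynomial time.*

The next result drops the standing assumptions.

**Theorem 3.** *Let the communities of Definition 1 have arbitrary sizes $m_i$ and densities $p_i$, with at least one follower each. Put $d_i=p_im_i$ and $\tau_i=6\sqrt{d_i\log n}$. There are polynomial-time algorithms, taking only $G$ as input, with the following guarantees with probability $1-o(1)$ as $n\to\infty$.*

*(a) If $p_i^2m_i\ge24\log n$ for all $i$, the number of communities is found exactly.*

*(b) If $p_i^3m_i\ge4000\log n$ for all $i$, exactly one set $S_i$ is reported for each community, with $|S_i\cap C_i|\ge d_i-\tau_i$ and $|S_i\setminus C_i|\le2\tau_i$.*

Finally, the hard phase can occur even if no edge is added inside a community.

**Proposition 4.** *Under the standing assumptions, if $r=1$, $p^2m\ge1$ and $kp^3m\to0$, then Theorem 1(c) holds even for adversaries that add only inter-community edges.*

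## 4 Phase diagram

Let $p\asymp m^{-\alpha}$ and $r\asymp m^{\beta}$, with $0<\alpha<1$ and $0\le\beta<1$. Then $\theta\asymp\min(1,rp)$, and Theorem 1 gives the following largest achievable fractions.

| Range | Unlimited time | Polynomial time, if NP ≠ RP |
|---|---|---|
| $\alpha<(1+2\beta)/3$ | $1$ | $1$ |
| $(1+2\beta)/3<\alpha<(1+\beta)/2$ | $1$ | at most $1-1/e$ |
| $\alpha>(1+\beta)/2$ | $0$ | $0$ |

### 4.1 One follower

For $r=1$ the transitions occur at $\alpha=1/3$ and $\alpha=1/2$. Between them, Theorem 2 shows that the efficient optimum is exactly $1-1/e$. By Theorem 3(a), the communities can still be counted efficiently in this range. It is NP-hard to name one member of each.

### 4.2 Recovering whole communities

Suppose $\theta\to1$, as happens when $\beta>\alpha$. Then $h\sim d$, so Theorem 1(a) applies. Discard reported sets larger than $2m$, and label each node by any remaining set that contains it. This misclassifies at most $(3\delta+o(1))n$ nodes in expectation.

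Conversely, if $\theta$ is bounded away from $1$, summing (2) over the label classes shows that at most $(\theta+o(1))n$ nodes can be labeled correctly. So arbitrarily accurate labeling is possible exactly when $\theta\to1$, and it is then possible in polynomial time. The hard phase lies in the range where the cores are a vanishing part of the network.

## 5 Proof of Theorem 1

We first establish the neighborhood estimates and prove (a) and (b). We then prove the planting lemma and use it for (c) and (d).

### 5.1 Neighborhood sizes

Write $\Phi(A)=\sum_i g(|A\cap C_i|)$.

**Lemma 5.** *With probability $1-o(1)$, every subset $A$ of a community satisfies $\bigl||N_0(A)|-g(|A|)\bigr|\le\tau|A|$. In that event all followers are candidates, each candidate has at most $2\tau$ added edges, and*
$$\bigl||N(A)|-\Phi(A)\bigr|\le3\tau|A|\qquad\text{for all }A\subseteq L. \tag{3}$$

*Proof.* Let $|A|=a$. The variable $X=|N_0(A)\setminus A|$ is binomial, with mean in $[g(a)-a,g(a)]$ and variance at most $ad$. Since $\tau\le d$, Bernstein's inequality gives
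$$\Pr\bigl(|X-\mathbb EX|>a\tau/2\bigr)\le2\exp\bigl(-3a\tau^2/(28d)\bigr)\le2n^{-3a}.$$
Also $X\le|N_0(A)|\le X+a$. A union bound over the at most $n^a$ sets of each size proves the first claim. The case $a=1$, where $g(1)=d$, gives the claims about candidates. Summing over communities and including the added edges gives (3). ∎

We assume this event in all upper bound proofs. Write $q=1-p$. The definition of $\rho$ gives $q^{\rho-1}>\delta/2$, and $\psi(a)=(d/a)\sum_{j=0}^{a-1}q^j$. Hence
$$g(\rho)\ge(1-\delta/2)\theta m,\qquad g(\rho)\ge\delta\rho d/2,\qquad \rho pd\ge h/2. \tag{4}$$
Since $q^j-q^a\ge p(a-j)q^{a-1}$ for $j<a$, we also have, for $1\le a<2\rho$,
$$\psi(a)-\psi(a+1)=\frac{d}{a(a+1)}\sum_{j=0}^{a-1}(q^j-q^a)\ge\frac{pd\,q^{a-1}}2\ge\lambda. \tag{5}$$

Call $A\subseteq L$ *good for $C$* if $|A\cap C|\ge(1-\eta)\rho$ and $|A|\le(1+4\eta)\rho$. For such a set, Lemma 5, (4) and the concavity of $g$ give
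$$|N(A)\cap C|\ge(1-\eta-o(1))g(\rho),$$
$$|N(A)\setminus C|\le5\eta\rho(d+\tau)+2\tau|A|\le(\delta/10+o(1))g(\rho).$$
Therefore, for large $m$, if $A$ is good for $C$ then $N(A)$ $\delta$-detects $C$.

### 5.2 The algorithm detects almost all communities

Under the hypothesis of (a), (4) gives $\tau\log n=o(\lambda\rho)$. Let $w_i=|W\cap C_i|$.

**No community is overrepresented.** Suppose $w_i>\rho$, and take $a=\min(w_i,2\rho)$ nodes of $W\cap C_i$. Since $W$ is spread, (3) gives $\psi(a)+3\tau\ge\kappa$. By (5), $\lambda(a-\rho)\le\eta\lambda\rho+3\tau\le2\eta\lambda\rho$. In particular $a<2\rho$, so
$$w_i\le(1+2\eta)\rho\qquad\text{for all }i. \tag{6}$$

**Few are underrepresented.** From each $C_i$ choose $(\rho-w_i)_+$ followers outside $W$. Let $B$ be the set of these followers, and suppose it is nonempty. The function $s(A)=|N(A)|-\kappa|A|$ is submodular, and it is nonnegative on subsets of $W$. Each $v\in B$ was rejected, so some $X_v\subseteq W\cup\{v\}$ containing $v$ has $s(X_v)<0$.

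Form the union $U$ of the sets $X_v$ one at a time. Each new set meets the previous union $X$ inside $W$, so
$$s(X\cup X_v)\le s(X)+s(X_v)-s(X\cap X_v)<s(X).$$
Thus $s(U)<0$.

Let $u_i=|U\cap C_i|$. If $u_i\le\rho$, which is the case for every community meeting $B$, then $g(u_i)-\kappa u_i\ge\eta\lambda\rho u_i$. Otherwise $U\cap C_i\subseteq W$, and (3) gives $g(u_i)-\kappa u_i\ge-3\tau u_i$. Applying (3) to $U$ yields
$$0>s(U)\ge\eta\lambda\rho|B|-6\tau|U|.$$
Since $|U|\le2k\rho$, we conclude that
$$\sum_i(\rho-w_i)_+=|B|=o(k\rho). \tag{7}$$

**The clusters follow the communities.** By (6), the $0/1$ pseudometric of the true partition is feasible for the linear program. Its cost is at most $2\tau|W|$. So the number $Z$ of edges cut by the sampled partition has expectation $O(k\rho\tau\log n)$. Every cluster $A\subseteq W$ satisfies $(1-\eta)|A|\le(1+2\eta)\rho$, and hence $|A|\le(1+4\eta)\rho$.

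Each node of $N(A)$ either has its copy in the cluster of $A$ or is the end of a cut edge from $A$. Hence $\sum_A|N(A)|\le|N(W)|+Z$. Let $a_i$ be the size of the largest intersection of a cluster with $C_i$. By (5) and (3),
$$\lambda\sum_iw_i(w_i-a_i)\le\sum_A\Phi(A)-\Phi(W)\le Z+6\tau|W|.$$
By Markov's inequality, $\sum_i(w_i-a_i)^2=o(k\rho^2)$ with probability $1-o(1)$. Cauchy–Schwarz then gives $\sum_i(w_i-a_i)=o(k\rho)$. Together with (7), this shows that all but $o(k)$ communities have a good cluster.

By (6), no community has two good clusters. The clusters that are not good contain $o(k\rho)$ nodes in total, so only $o(k)$ of them have size at least $(1-\eta)\rho$. The $k$ largest clusters therefore include all but $o(k)$ of the good ones. Every step takes polynomial time, which proves (a).

### 5.3 Exhaustive search

Let $b=\lceil24\log n/(pd)\rceil$. Under the hypothesis of (b), (4) gives $b-1=o(\rho)$. For large $m$ we also have $pb\le1$ and $b\le m/4$. Two fixed disjoint $b$-subsets of a community have no common neighbor with probability at most
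$$\exp\bigl(-(m/2)(pb/2)^2\bigr)\le n^{-3b}. \tag{8}$$
So with probability $1-o(1)$ every such pair has a common neighbor.

Search for $k$ disjoint $\rho$-subsets $A_1,\dots,A_k$ of $L$ with pairwise disjoint neighborhoods, and report these neighborhoods. The followers show that such sets exist.

In a community $C$, call a largest nonempty piece $A_j\cap C$ the *main piece*, and call the nodes of the other pieces *strays*. No two disjoint unions of pieces can both have at least $b$ nodes. If the main piece has at least $b$ nodes, there are thus at most $b-1$ strays. Otherwise all pieces together have at most $3(b-1)$ nodes, since we could otherwise collect pieces of total size between $b$ and $2b-2$ and leave at least $b$.

There are therefore $o(k\rho)$ strays in all. All but $o(k)$ of the sets $A_j$ have at most $\eta\rho$ strays, and each of these contains a main piece. There are at most $k$ main pieces, so all but $o(k)$ of these sets contain exactly one. Such sets are good for distinct communities. This proves (b).

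### 5.4 Planting false followers

Assume $h\log n/\sqrt d\to0$. Then $\theta\le d^{-1/2}$ and $rp\le2\theta$ for large $m$. By (1) there is a constant $D\ge2$, depending only on $c_0$, with $n\theta^{D+1}\to0$. Put
$$\xi=\frac1{\sqrt d\log n},\qquad T=\lceil2\theta^2m+\log^2n\rceil.$$
The hypothesis says that $\theta=o(\xi)$. Since $\theta m\ge d$, it follows that
$$T=o(\xi\theta m). \tag{9}$$

Let $H$ be a graph of bounded degree with $O(k)$ vertices, which we call *groups*. Define a random network $\Gamma$ as follows.

1. Each group $A$ receives $r$ member nodes, each pair of which is joined with probability $p$. It also receives an $r\times(m-r)$ matrix of independent Bernoulli($p$) entries. The nonzero columns, in order, fill the *ports* of $A$, one column per port.
2. For each clique $J$ of $H$ with $2\le|J|\le D$, create $T$ *shared* nodes of *type* $J$. Each takes the next unused port of every group in $J$. Each remaining port of a group $A$ goes to a new *private* node. Members and private nodes of $A$ have type $\{A\}$.
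3. A node holding a port of $A$ is joined to the members of $A$ indicated by the column in that port.
4. Add *blank* nodes until there are $n$ nodes. Join every two nodes that are not members of groups.

If ports or nodes run out, let $\Gamma$ be a clique of $n$ blank nodes. The network $\Gamma$ can be sampled in polynomial time from $H$ alone.

Let $I$ be an independent set of $H$. The *anchor* of a nonblank node is the group of $I$ in its type if there is one. Otherwise it is the first group of its type in a fixed order.

**Lemma 6 (Planting).** *Let $K_1,\dots,K_k$ partition the groups into cliques of $H$, and let $I$ be an independent set meeting every part. There is an adversary whose network $G$ can be coupled with $\Gamma$ so that, with probability $1-o(1)$, there is an isomorphism from $\Gamma$ to $G$ with these properties.*

*(i) Each nonblank node with anchor in $K_i$ is mapped into $C_i$.*

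*(ii) Given $\Gamma$ and the images of the nonblank nodes, the blank nodes are mapped uniformly at random to the remaining nodes.*

*There are $n-o(n)$ blank nodes, and the error terms are uniform for a fixed degree bound.*

*Proof.* Consider a community $C$, its follower set $F$, and its part $K$. The followers will play the group in $I\cap K$. We call the other groups *false*.

**Step 1: choosing leaders of slightly low degree.** Expose the edges of $G_0$ at $F$, and declare $F$ examined. Repeatedly pick an unexamined node $u\in C$ with no examined neighbor, and examine it by exposing its edges to the other $M\le m$ unexamined nodes of $C$. This row $x$ has the Bernoulli($p$) product law $P$.

Let $P'$ be the product law with parameter $p'=(1-\xi)p$. Writing $|x|$ for the number of ones,
$$\frac{P'(x)}{P(x)}=(1-\xi)^{|x|}\Bigl(1+\frac{\xi p}{1-p}\Bigr)^{M-|x|}\le\exp\Bigl(\frac{\xi(pM-|x|)}{1-p}\Bigr). \tag{10}$$
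Under $P'$, we have $pM-|x|\le\xi d+\frac14\sqrt d\log n$ except with probability $n^{-\omega(1)}$. In that case the ratio is at most $2$.

Accept $u$ with probability $\min(1,P'(x)/(2P(x)))$. Given the past, acceptance has probability at least $1/3$, and the law of an accepted row is within $n^{-\omega(1)}$ of $P'$ in total variation.

Continue until $(|K|-1)r$ nodes are accepted, and assign them in order to the false groups. Except with probability $n^{-\omega(1)}$, each acceptance takes at most $\log^2n$ trials and all degrees in $G_0$ are at most $2d$. The examined nodes and their neighbors then number $O(rd\log^2n)=o(m)$, so the process does not run out of nodes. In $G_0$, accepted nodes are adjacent neither to each other nor to $F$.

Extend each accepted row to all of $C\setminus F$ with fresh Bernoulli($p'$) entries. Up to total variation $n^{-\omega(1)}$, the extended rows are independent Bernoulli($p'$) vectors, independent of the edges at $F$. We couple them with exactly such vectors. Each extended row contains the $G_0$-neighborhood of its node.

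**Step 2: creating free columns.** Let $Q$ and $Q'$ be the product laws on $\{0,1\}^r$ with parameters $p$ and $p'$. For $y\ne0$, the computation in (10) gives
$$Q'(y)/Q(y)\le e^{-\xi+2\xi pr}\le1-\xi/2.$$
Consider a column with law $Q$ that is independently marked *free* with probability $\xi/2$. The inequality lets us couple it with a column of law $Q'$ so that, whenever the latter is nonzero, the two are equal and the former is not free.

Apply this coupling independently to every column of every false group. For the group in $I$, use the actual columns of the followers and mark none free. Each group $A\in K$ now has a matrix with columns $(A,w)$, $w\in C\setminus F$. All these matrices are independent and have Bernoulli($p$) entries. The edges among the followers are those of $G_0$, and the edges among the members of a false group are sampled afresh.

Let $J(w)$ be the set of groups $A\in K$ for which $(A,w)$ is nonzero and not free. With probability $1-o(1)$, the following hold in all communities.

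- Every $w$ has $|J(w)|\le D$.
- Each set of two or more groups equals $J(w)$ for at most $T$ nodes $w$.
- Each false group has at least $\xi\theta m/4$ free nonzero columns.
- Each $A\in I$ has at least $\theta m/2$ nodes $w$ with $J(w)=\{A\}$.
- Each group has at most $2\theta m$ nonzero columns.

The first statement follows from $n\theta^{D+1}\to0$, and the others from Chernoff bounds.

**Step 3: filling the ports.** First, give each $w$ with $|J(w)|\ge2$ its own shared node of type $J(w)$. Put the columns $(A,w)$, $A\in J(w)$, in the ports of that node.

Next, fill the ports of the remaining shared nodes. For a false group, use an unused free nonzero column. For $A\in I$, use an unused column $(A,w)$ with $J(w)=\{A\}$. Each group has only $O(T)$ shared ports, so by (9) there are enough columns.

Finally, put all remaining nonzero columns in the private ports.

This procedure looks only at which columns are nonzero and which are free. Given that information, the nonzero columns are independent with law $Q$ conditioned on being nonzero. Reordering them in this way therefore preserves their joint law, and the resulting network can be taken to be $\Gamma$.

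**Step 4: the isomorphism.** Map the members of groups to the corresponding followers and accepted nodes. For every other $w$ with $J(w)\ne\emptyset$, map the node holding the columns $(A,w)$, $A\in J(w)$, to $w$. No node is mapped twice, because a clique contains at most one group of $I$. These choices satisfy (i).

Map each remaining nonblank node to an unused node in the community of its anchor. Each community receives only $O(\theta m)=o(m)$ nonblank nodes. Map the blank nodes uniformly at random to the nodes that are left.

Every edge of $G_0$ is now an edge of $\Gamma$. Indeed, nodes outside the groups form a clique in $\Gamma$. An edge from a member of $A$ to such a node $w$ is recorded in the column $(A,w)$, which is not free and is held by $w$. The only other edges of $G_0$ join followers of one community, and these were kept.

Conversely, every port of a group in $I$ contains an actual column and is held by the actual neighbor. So no follower gains an edge, and the adversary can legally turn $G_0$ into $\Gamma$. ∎

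We apply the lemma with the nodes renamed by a uniformly random permutation, which gives a mixture of legal inputs. An algorithm then sees only a randomly named copy of $\Gamma$. The law of $\Gamma$ does not depend on the partition $K_1,\dots,K_k$. So, up to an event of probability $o(1)$, we may draw a random partition independently of the algorithm's output.

### 5.5 Beating random sampling is NP-hard

We use the following form of the hardness of Label Cover, which follows from Raz's parallel repetition theorem [17] applied to 3SAT-5 [16]. An instance is a biregular bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $e=(v,w)$ if $\pi_e$ sends the label of the left vertex $v$ to that of the right vertex $w$. For every $\gamma>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $\gamma$ fraction can. The degrees and alphabets are bounded in terms of $\gamma$.

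Suppose an algorithm contradicts the second statement of (c). Choose integers $t\ge2$ and $\ell$, and then $\gamma$, so that
$$(1-1/t)^{tc}\ge e^{-c}-\zeta/4,\qquad 2tDc/\ell\le\zeta/4,\qquad \gamma=\frac{\zeta}{16t^2\ell^2}.$$

**The reduction.** Given an instance, repeat each edge $t$ times, so that all degrees are multiples of $t$. Choose $m$, polynomial in the instance size, so that $k$ is at least the square of the number of edges. Take disjoint copies of the instance until the number of edges is $k'=k-o(k)\le k$. These changes preserve the optimum.

Give each left vertex as many *tokens* as its degree, making $k'$ tokens in all. The groups of $H$ are the pairs $(x,a)$, where $x$ is a token and $a\in\Sigma$. Two distinct groups $(x,a)$ and $(x',a')$ are adjacent if either of the following holds:

- $x=x'$;
- the left vertices of $x$ and $x'$ have edges $e$ and $e'$ to a common right vertex with $\pi_e(a)\ne\pi_{e'}(a')$.

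Add $k-k'$ isolated groups. The graph $H$ has bounded degree.

Sample $\Gamma$ and run the algorithm on it, stopping at its time bound. Let $\Lambda_x$ be the set of labels $a$ such that $(x,a)$ belongs to the type of an output node. Then $\sum_x|\Lambda_x|\le Dck$.

Define a random labeling as follows. For a left vertex, choose a uniform token and a uniform label from its list, or a fixed label if the list is empty. For a right vertex, choose a uniform incident edge, independently sample a label for its left end in the same way, and project it. Let $\nu$ be the expected fraction of satisfied edges, given the lists. This can be computed in polynomial time. Accept if $\nu>\gamma$.

An instance of value at most $\gamma$ is never accepted. It remains to show that a satisfiable instance is accepted with constant probability.

**A random partition.** Fix a satisfying labeling. Let $I$ consist of the isolated groups and the groups $(x,a)$ in which $a$ is the label of the vertex of $x$. This set is independent.

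Match the edges at each left vertex to its tokens uniformly at random, and write $x_e$ for the token of $e$. Divide the edges at each right vertex uniformly at random into ordered blocks $(e_1,\dots,e_t)$. For each block choose a uniformly random function $\chi:\Sigma'\to\mathbb Z_t$. The block has $t$ parts, and the group $(x_{e_j},a)$ goes to part number
$$j+\chi(\pi_{e_j}(a))\pmod t.$$
Each isolated group forms a part of its own.

Two groups in one part either have the same token or have different projections, so every part is a clique. The $t$ groups of $I$ in a block have the same projection, so there is one in each part. Lemma 6 therefore applies. Note that the anchors depend on $I$ but not on the partition.

**Counting missed communities.** Condition on $\Gamma$ and the output. Say the output has $n_1$ nonblank and $n_0$ blank nodes, so $n_0+n_1\le ck$. Call a token *heavy* if $|\Lambda_x|>\ell$. Call a block *bad* if it has a heavy token, or if the sets $\pi_{e_j}(\Lambda_{x_{e_j}})$ are not pairwise disjoint.

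There are at most $Dck/\ell$ heavy tokens, so at most a $2tDc/\ell$ fraction of the blocks contain one.

Next, pick a uniform right vertex, two independent uniform edges at it, and independent uniform tokens of their left ends. If neither token is heavy and their projected lists meet, then uniform labels from the two lists have equal projections with probability at least $\ell^{-2}$. So this event has probability at most $\ell^2\nu$.

The edges and tokens at two fixed positions of a uniform block are sampled in the same way, but without replacement. All degrees are at least $2$, so the probability of each outcome grows by a factor of at most $4$. Summing over pairs of positions, the expected fraction of bad blocks is at most
$$\zeta/4+2t^2\ell^2\nu. \tag{11}$$

Consider a block that is not bad and contains the anchors of $z$ output nodes. Each projected value of these anchors comes from only one position $j$. Over the choice of $\chi$, the parts containing anchors are thus given by at most $z$ independent uniform draws. Each part is missed with probability at least $(1-1/t)^z$.

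The average of $z$ over all blocks is at most $tn_1/k'$. By convexity and (11), the expected fraction of the $k'$ parts that contain no anchor of an output node is at least
$$(1-1/t)^{tn_1/k'}-\zeta/4-2t^2\ell^2\nu.$$
By Lemma 6(i), the communities of these parts contain no nonblank output node. By Lemma 6(ii), each of them also avoids the blank output nodes with probability at least
$$\Bigl(1-\frac{m}{n-o(n)}\Bigr)^{n_0}=e^{-n_0/k}-o(1)\ge(1-1/t)^{tn_0/k}-o(1).$$
The expected fraction of missed communities is therefore at least
$$e^{-c}-\zeta/2-2t^2\ell^2\,\mathbb E\nu-o(1).$$

By assumption this fraction is at most $e^{-c}-\zeta$. Hence $\mathbb E\nu\ge2\gamma$ for large instances, and the reduction accepts with probability at least $\gamma$. Repetition gives NP = RP.

For the first statement of (c), suppose a fraction $\phi>1-1/e$ were efficiently achievable. Choose $\delta$ with $(1-\delta)\phi>1-1/e$, and output a uniform node of each nonempty reported set. Each detected community is met with probability at least $1-\delta$. This contradicts the second statement with $c=1$, and proves (c).

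### 5.6 Detection is impossible when $h\to0$

Let $H$ have no edges, so that $\Gamma$ has no shared nodes. We claim that the conclusions of Lemma 6 now hold for *any* partition of the groups into $k$ nonempty parts of bounded size, with one group from each part placed in $I$.

In Step 1, accept $u$ exactly when it has no neighbor adjacent to a follower or to a previously accepted node. There are $O(rd)$ nodes to avoid, so the acceptance probability is $1-O(rdp)=1-O(h)$. Given acceptance, the entries of the row at the other unexamined nodes are independent Bernoulli($p$). Fill all remaining coordinates with fresh Bernoulli($p$) entries. These rows give the matrices of $\Gamma$ directly.

Each node outside the groups is adjacent in $G_0$ to at most one group. If it is adjacent to one, identify it with the private node holding the corresponding column. Finish as in Step 4. This proves the claim.

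Fix an integer $j\ge2$. Use $\lceil k/j\rceil$ parts of size $j^2+1$, and let the other parts be singletons. There are at least $jk$ groups. Assign them to the parts uniformly at random. Then a given nonblank node lies in the community of a singleton part with probability at most $1/j$.

From each reported set of size at least $\theta m/2$, draw two independent uniform nodes $z,z'$. Call a community *confirmed* if it contains both nodes of some such pair. A $\delta$-detected community is confirmed with probability at least $1/4$.

If $z$ is blank, the pair confirms a community with probability at most $2/(\theta m)+O(1/k)=o(1)$, by property (ii). Pairs with $z$ nonblank confirm at most $\lceil k/j\rceil+k/j$ communities in expectation. The expected number of detected communities is thus at most $(8/j+o(1))k$. Since $j$ is arbitrary, (d) follows. ∎

## 6 Proofs of the remaining results

### 6.1 Proof of Theorem 2

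Write $u\sim v$ if $u$ and $v$ have a common neighbor, allowing $u=v$. By (8) with $b=1$, with probability $1-o(1)$ all pairs in a community are related. Followers of different communities never are.

For a symmetric matrix $Y$ indexed by $L$, put $y_u=\sum_{v\sim u}Y_{uv}$. Solve the semidefinite program
$$\max\sum_{u,v}Y_{uv}\quad\text{subject to}\quad Y\succeq0,\quad Y\ge0,\quad \sum_uy_u=1,\quad \rho Y_{uv}\le y_u\ \ (u\sim v). \tag{12}$$
If $F$ contains $\rho$ followers of each community, then $Y=\mathbf 1_F\mathbf 1_F^{\mathsf T}/(k\rho^2)$ is feasible with value $k$.

For any feasible $Y$, let $z_i$ be the sum of its Gram vectors over $L\cap C_i$. Let $\mu$ be the sum of $Y_{uv}$ over related ordered pairs in different communities. Then $\sum_i\|z_i\|^2=1-\mu$, and the objective equals
$$\Bigl\|\sum_iz_i\Bigr\|^2=k(1-\mu)-\sum_{i<j}\|z_i-z_j\|^2. \tag{13}$$
So the optimum is $k$. At an optimal solution, $\mu=0$ and every community has $y$-weight $1/k$. By (13), a solution computed to sufficiently small inverse-polynomial error has $\mu<n^{-6}$ and weights $(1+o(1))/k$.

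Draw $u$ with probability $y_u$, and let $A$ consist of the $\rho$ nodes $v\sim u$ with the largest $Y_{uv}$. The largest $\rho-1$ of these entries sum to at most $(1-1/\rho)y_u$, so the next is at least $y_u/n^2$. With probability at least $1-n^{-2}$ we have $y_u\ge n^{-3}$. All $\rho$ entries then exceed $\mu$, so $A$ lies in the community of $u$ and is good for it.

Repeat this $k$ times independently and report the sets $N(A)$. Each community is detected with probability at least $1-1/e-o(1)$. ∎

### 6.2 Proof of Theorem 3

For (a), the bound (8) with $b=1$ applies in each community. The computation of the optimum of (12) did not use the community sizes. With $L=V$ and $\rho=1$, that optimum is therefore $k$.

For (b), note that $\tau_i\le d_i/10$. By Chernoff bounds, with probability $1-o(1)$ every node of $C_i$ has internal degree within $\tau_i$ of $d_i$ in $G_0$, and every two nodes of $C_i$ have at least
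$$p_id_i/2\ge31\sqrt{d_i\log n}$$
common neighbors.

We adapt the degree-ordered algorithm of [2]. While an unmarked node remains, choose an unmarked node $v$ of least degree and report $N(\{v\})$. Mark $v$ and every node that shares more than $20\sqrt{\deg(v)\log n}$ neighbors with it.

We claim inductively that all nodes of the communities already chosen are marked, and that no follower of another community is. The next node $v$ then lies in a new community $C_i$, whose follower is unmarked. Hence $\deg(v)\le d_i+\tau_i$, and $v$ has at most $2\tau_i=12\sqrt{d_i\log n}$ added edges. This gives the stated bounds on the reported set.

The marking threshold lies between $18\sqrt{d_i\log n}$ and $21\sqrt{d_i\log n}$, so all of $C_i$ is marked. A follower of another community shares at most $2\tau_i$ neighbors with $v$, so this step does not mark it. This completes the induction. ∎

### 6.3 Proof of Proposition 4

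It suffices to prove Lemma 6 for a different network $\Gamma$, using only inter-community edges.

Each group is now a single node. For every nonempty clique $J$ of $H$, create an independent Poisson($mp^{|J|}$) number of nodes of type $J$, joined to the groups in $J$. Add blank nodes up to a total of $n$, and join each pair of non-group nodes independently with probability $p$. With probability $1-o(1)$, no type has more than $D$ groups and there are $n-o(n)$ blank nodes. Otherwise replace $\Gamma$ by a network of blank nodes.

In the community of a part $K$, let the follower and $|K|-1$ fixed leaders play the groups. With probability $1-O(kp)$, no two group nodes are adjacent in $G_0$. Classify the other nodes of the community by their neighborhood among the groups.

The total variation distance between $\mathrm{Bin}(M,s)$ and $\mathrm{Poisson}(Ms)$ is at most $s$ [21]. Apply this to the number of nodes with a nonempty type. The counts of the nonempty types $J\subseteq K$ are then within $O(p)$ of independent Poisson variables with means $(1-O(p))mp^{|J|}$.

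Now let $J$ be a clique that is not contained in a part, and let $K$ be the part containing its anchor. The adversary converts each node originally of type $J\cap K$ to type $J$ with probability $p^{|J\setminus K|}$, by joining it to $J\setminus K$. The conversions of one node are mutually exclusive, and different nodes are treated independently. The groups in $J\setminus K$ are leaders of other communities, so these edges are allowed.

By Poisson splitting, the counts of all types are now independent Poisson variables with means $(1-O(p))mp^{|J|}$, up to total variation $O(kp)$. Their squared Hellinger distance from the counts in $\Gamma$ is $O(k\cdot p^2\cdot mp)$. Both errors vanish, because $kp\le kp^3m\to0$.

Finally, the adversary joins each pair of non-group nodes in different communities with probability $p$. The corresponding pairs inside communities have not been looked at, so the graph on the non-group nodes has the required law, independently of everything else. Identify the nodes of each type, and the blank nodes, with those of $\Gamma$ uniformly at random. Properties (i) and (ii) hold, and Section 5.5 applies unchanged. ∎

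## 7 Discussion and conclusion

For random communities of equal size, with polynomial degree and polynomially many communities, the clique requirement of [1] can be relaxed a long way. One loyal follower is enough for statistical detection down to density about $m^{-1/2}$, and for efficient detection of almost all communities down to about $m^{-1/3}$. The gap arises because a leader can conceal about $\sqrt d$ edges in the natural fluctuation of its degree. When that is enough to imitate membership in several communities, choosing consistently among the possible followers becomes a hard covering problem.

Several questions remain. Our thresholds are tight only up to logarithmic factors. In the part of the hard phase with $p^2m\ll1$, which requires many followers, we do not know whether $1-1/e$ is efficiently achievable in the sense of Definition 2. Our lower bounds also use an adversary who sees the random edges. It would be interesting to know whether the gap persists when the added edges must be chosen first.
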